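\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{LY}{Li--Yorke theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title[A short proof of chaos in anti-coordination games]
{A short proof that revision protocols can induce chaos in every
$2\times2$ anti-coordination game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bielawski, Cholewa and Falniowski proved that every symmetric $2\times2$
anti-coordination game admits a revision protocol, innovative or imitative,
and a time step for which the mixed Nash equilibrium is repelling and the
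population dynamics is Li--Yorke chaotic with periodic orbits of all periods.
We give a short proof of this theorem. We take the two standard protocols,
pairwise comparison and pairwise proportional imitation, make them very
sensitive to the payoff difference, and cap their rates at two unequal levels.
One argument then covers both protocols, every position of the equilibrium,
and every time step $\delta\in(0,1]$, provided that the sensitivity exceeds an
explicit bound depending on the game and on $\delta$. The only tools are the
intermediate value theorem and the Li--Yorke theorem.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Evolutionary game theory asks whether agents who keep moving to better
strategies will bring their population to an equilibrium. The rule by which
they move is called a revision protocol \cite{San10}. It is imitative if agents
copy strategies that they see in use, and innovative if they consider the
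alternatives directly. In a symmetric $2\times2$ anti-coordination game, both
kinds of protocol push a mixed population towards the mixed Nash equilibrium.
In discrete time, however, the population can overshoot.

Bielawski, Cholewa and Falniowski \cite[Theorem~1 and Remark~3]{BCF} showed that
in every such game a suitable protocol of either kind, with a suitable time
step, makes the equilibrium repelling and the dynamics chaotic. Their proof
starts from the dynamics. For an equilibrium $p<\frac12$ they find chaotic maps
in a family of piecewise linear bimodal maps, solve for the switch rates, and
verify that these rates form a protocol. A conjugacy gives $p>\frac12$, and the
case $p=\frac12$ is taken from \cite{FM}. The construction is carried out once
for innovation and once for imitation. As they observe, the resulting rates
need not be monotone in the payoff difference. This suggests a question.

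\begin{center}
\emph{Can one start from a familiar protocol and read the chaos off directly?}
\end{center}

\para{Our contributions}
We show that one can (Theorem~\ref{thm:main}). Let the propensity to switch be
a large multiple of the payoff gain, capped at a small number $\alpha$ in one
direction and at $1$ in the other. The large multiple makes the equilibrium
repelling. The unequal caps make the population climb in small steps and fall
in large ones, so that two steps up are more than undone by one step down.
This is exactly the hypothesis of the Li--Yorke theorem.

The proof treats innovation and imitation together and has no cases according
to $p$. There are no rates to solve for, and no critical points to locate. It
also gives slightly more than the original statement. The propensity to switch
is a nondecreasing function of the payoff gain, and any time step
$\delta\in(0,1]$ may be prescribed if the multiple is then taken large enough.
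As a supplement, not needed for the main theorem, we give a short proof of the
two other theorems of \cite{BCF}, which concern rescaled and truncated
proportional imitation with time steps near the largest admissible one
(Theorem~\ref{thm:ppi}).

\para{Related work}
Orbits of period three are the usual route to Li--Yorke chaos in games. See
\cite{PPP,CFMP} for multiplicative weights, \cite{FM} for proportional imitation
with $p$ near $\frac12$, and \cite[Appendix~F.2]{PGLM} for an explicit
three-cycle of projected gradient descent. Finding the required orbit by taking
preimages is a standard device, used also in \cite{CFMP} and
\cite[Proposition~1]{BCF}.

The ingredients of our protocols are known as well. In \cite[Section~6]{BCF} one
imitation rate is truncated so that it can be made steeper at the equilibrium.
We borrow this idea and apply it to both rates. Our innovative map is of the
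type used by Bischi and Merlone \cite{BM} to model binary choices. Its limit at
infinite sensitivity is a discontinuous piecewise linear map of the kind whose
cycles were studied by Bischi, Gardini and Merlone \cite{BGM}. That a steep
monotone response combined with partial adjustment can produce chaos is familiar
from the work of Hommes \cite{Hom} on the cobweb model. What we add is the choice
of caps, and the resulting short argument for all anti-coordination games and
both kinds of protocol.

\medskip
Section~\ref{sec:settings} describes the model and Section~\ref{sec:review}
recalls the Li--Yorke theorem. Section~\ref{sec:main} contains the main theorem
with its entire proof. The supplement is stated in Section~\ref{sec:ppi} and
proved in Appendix~\ref{app}.

\section{Settings}\label{sec:settings}

We use the model of \cite{BCF}. A continuum of agents choose between strategies
$A$ and $B$, whose population shares are $x_A=x$ and $x_B=1-x$. We write
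$[t]_+=\max\{t,0\}$.

\para{Game}
Agents are randomly matched in the symmetric \emph{anti-coordination game}
\begin{equation}\label{eq:game}\tag{game}
\begin{array}{c|cc}
 &A&B\\ \hline
A&a&b\\
B&c&d
\end{array}
\qquad a<c,\quad d<b.
\end{equation}
The payoffs are $u_A(x)=ax+b(1-x)$ and $u_B(x)=cx+d(1-x)$, so
\begin{equation}\label{eq:gain}
u_A(x)-u_B(x)=\kappa(p-x),\qquad
\kappa=c-a+b-d>0,\quad p=\frac{b-d}{\kappa}\in(0,1).
\end{equation}
The state $p$ is the unique Nash equilibrium of the population game.

\para{Revision protocols}
A protocol is a pair of Lipschitz functions
$\rho_{AB},\rho_{BA}\colon[0,1]\to[0,\infty)$, where $\rho_{ij}$ is the rate of
switching from $i$ to $j$. It is \emph{innovative} if
\begin{equation}\label{eq:innov}\tag{innov}
\sgn\rho_{ij}=\sgn\,[u_j-u_i]_+ .
\end{equation}
It is \emph{imitative} if there are Lipschitz functions $r_{ij}$
with\footnote{In \cite{BCF} the sign condition is written as
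$u_j\ge u_i\Leftrightarrow r_{mj}-r_{jm}\ge r_{mi}-r_{im}$ for all $i,j,m$.
With two strategies and $i\ne j$, both choices of $m$ give
$u_j\ge u_i\Leftrightarrow r_{ij}\ge r_{ji}$, so the two forms agree.}
\begin{equation}\label{eq:imit}\tag{imit}
\rho_{ij}=x_jr_{ij}\qquad\text{and}\qquad
\sgn(r_{BA}-r_{AB})=\sgn(u_A-u_B).
\end{equation}
The standard examples are, respectively, pairwise comparison
$\rho_{ij}=[u_j-u_i]_+$ \cite{Smi} and pairwise proportional imitation
$\rho_{ij}=x_j[u_j-u_i]_+$ \cite{Hel}.

\para{Dynamics}
In a period of length $\delta>0$ the state moves from $x$ to
\begin{equation}\label{eq:map}\tag{map}
F(x)=x\bigl(1-\delta\rho_{AB}(x)\bigr)+(1-x)\,\delta\rho_{BA}(x).
\end{equation}
If $\delta$ and both rates lie in $[0,1]$, then $F(x)$ is a convex combination
of two numbers in $[0,1]$. In that case $F$ is a continuous self-map of $[0,1]$.

\section{Background on interval maps}\label{sec:review}

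Let $f\colon[0,1]\to[0,1]$ be continuous. A fixed point $p$ is \emph{repelling}
if it has an open neighborhood $U$ such that the orbit of each point of
$U\setminus\{p\}$ leaves $U$. This is the case whenever
$|f(x)-p|\ge\theta|x-p|$ near $p$ for some $\theta>1$, and in particular when
both one-sided derivatives at $p$ are less than $-1$. The map is
\emph{Li--Yorke chaotic} if there is an uncountable set in which any two
distinct points $x,y$ satisfy
\[
\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.
\]
We quote one result, the classical \cite[Theorem~1]{LY}, on which the proof in
\cite{BCF} also relies.

\begin{LY}
Let $f\colon[0,1]\to[0,1]$ be continuous, and suppose that some point $x_0$
satisfies
\begin{equation}\label{eq:LY}
f^3(x_0)\le x_0<f(x_0)<f^2(x_0).
\end{equation}
Then $f$ is Li--Yorke chaotic and has a periodic orbit of every least period
$n\ge1$.
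\end{LY}

\section{Chaos for innovative and imitative dynamics}\label{sec:main}

Put $\alpha=p(1-p)/4$. For a sensitivity $k>0$ define the capped payoff gains
\begin{equation}\label{eq:s}
s_{BA}=\min\bigl\{\alpha,\;k[u_A-u_B]_+\bigr\},\qquad
s_{AB}=\min\bigl\{1,\;k[u_B-u_A]_+\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider any anti-coordination game \eqref{eq:game}. Let $\delta\in(0,1]$ and
$k\ge1/(\delta\kappa\alpha^2)$. Then $\rho_{ij}=s_{ij}$ is an innovative protocol
and $\rho_{ij}=x_js_{ij}$ is an imitative protocol. For each of them, $F$ is a
continuous self-map of $[0,1]$, the Nash equilibrium $p$ is repelling, and $F$
is Li--Yorke chaotic with periodic orbits of all periods.
\end{theorem}

\begin{remark}
Taking $\delta=1$ gives \cite[Theorem~1 and Remark~3]{BCF}. One may also fix the
protocol first. If $k>1/(\kappa\alpha^2)$, the conclusion holds on the whole
interval $1/(k\kappa\alpha^2)\le\delta\le1$.
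\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
We proceed in three steps.

\para{Step 1. The protocols and their map}
The functions $s_{ij}$ are Lipschitz, take values in $[0,1]$, and have the sign
of $[u_j-u_i]_+$. Hence the first protocol satisfies \eqref{eq:innov}, the second
satisfies \eqref{eq:imit}, and $F$ is a continuous self-map of $[0,1]$.

Put $\eps=1/(k\kappa)$, so that $\eps\le\delta\alpha^2<\alpha$. By
\eqref{eq:gain} and \eqref{eq:map},
\begin{equation}\label{eq:F}
F(x)=
\begin{cases}
x+\delta w(x)\min\{\alpha,\,(p-x)/\eps\},& x\le p,\\
x-\delta w(x)\min\{1,\,(x-p)/\eps\},& x>p.
\end{cases}
\end{equation}
For the imitative protocol $w(x)=x(1-x)$. For the innovative one $w(x)=1-x$ if
$x\le p$, and $w(x)=x$ if $x>p$. From now on we use only that
$x(1-x)\le w(x)\le1$. The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$, and its
value at $p$ is $4\alpha<\min\{p,1-p\}$. Therefore
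\begin{equation}\label{eq:w}
w>3\alpha\quad\text{on }[p-\eps,p+\eps]\subset(0,1).
\end{equation}

\para{Step 2. The equilibrium is repelling}
For $|x-p|<\alpha\eps$ neither cap is reached, so
\[
F(x)-p=\bigl(1-\delta w(x)/\eps\bigr)(x-p).
\]
Here $\delta w(x)/\eps>3\delta\alpha/\eps>3$ by \eqref{eq:w}. Thus $F(p)=p$ and
$|F(x)-p|\ge2|x-p|$ near $p$.

\para{Step 3. Two steps up, one step down}
Let $x_2=p+\eps$. At $p\pm\eps$ the caps are reached, so \eqref{eq:F} and
\eqref{eq:w} give
\[
F(p-\eps)>p-\eps+3\delta\alpha^2>x_2
\qquad\text{and}\qquad
F(x_2)<x_2-3\delta\alpha .
\]
Also $F(0)\le\delta\alpha$. By the intermediate value theorem, every
$y\in(\delta\alpha,x_2]$ equals $F(x)$ for some $x\in(0,p-\eps)$, and then
$0<y-x\le\delta\alpha$ by \eqref{eq:F}. Since $x_2>p>4\delta\alpha$, we can apply
this twice, obtaining a preimage $x_1$ of $x_2$ and a preimage $x_0$ of $x_1$.
They satisfy
\[
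F^3(x_0)=F(x_2)<x_2-2\delta\alpha\le x_0<x_1<x_2 .
\]
This is \eqref{eq:LY}, and the Li--Yorke theorem completes the proof. \qed

\subsection{The role of the caps}
For the innovative protocol with $\delta=1$, a different lower cap lets us write
down a three-cycle.

\begin{example}
Replace $\alpha$ in \eqref{eq:s} by any $\beta$ with $\beta<p<2\beta-\beta^2$.
Every $\beta$ slightly smaller than $p$ will do. For large $k$ the caps are
reached at $0$, $\beta$ and $2\beta-\beta^2$, so
\[
0\longmapsto\beta\longmapsto2\beta-\beta^2\longmapsto0
\]
(see Figure~\ref{fig}). The one-sided derivatives at $p$ are $1-k\kappa(1-p)$
and $1-k\kappa p$, and both are less than $-1$ for large $k$. Together with the
Li--Yorke theorem, these lines already prove the innovative case of
\cite[Theorem~1]{BCF} for every $p$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=4.5]
\draw (0,0) rectangle (1,1);
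\draw[dashed] (0,0)--(1,1);
\draw[blue,very thick] (0,0.4)--(0.46,0.676);
\draw[blue,very thick,domain=0.46:0.5] plot (\x,{\x+10*(1-\x)*(0.5-\x)});
\draw[blue,very thick,domain=0.5:0.6] plot (\x,{\x-10*\x*(\x-0.5)});
\draw[blue,very thick] (0.6,0)--(1,0);
\draw[red,thick] (0,0)--(0,0.4)--(0.4,0.4)--(0.4,0.64)--(0.64,0.64)--(0.64,0)--cycle;
\draw[dotted] (0.4,0)--(0.4,0.4);
\fill (0.5,0.5) circle (0.012) node[below right] {$p$};
\node[below] at (0,0) {$0$};
\node[below] at (0.4,0) {$0.4$};
\node[below] at (0.64,0) {$0.64$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{The map of the example and its three-cycle, for $p=0.5$, $\beta=0.4$
and $k\kappa=10$.}\label{fig}
\end{figure}

\begin{remark}
The caps cannot simply be dropped. Let $\rho_{ij}=k[u_j-u_i]_+$ and
$\lambda=\delta k\kappa$. Then $F(0)=\lambda p$ and $F(1)=1-\lambda(1-p)$, so $F$
can map $[0,1]$ into itself only if $\lambda\le2$. In that case
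$|F(x)-p|=|1-\lambda w(x)|\,|x-p|\le|x-p|$, and $p$ is not repelling.
\end{remark}

\section{Perturbed and truncated imitation}\label{sec:ppi}

Sections~5 and~6 of \cite{BCF} study the imitative protocols given by
\begin{equation}\label{eq:r}
\begin{aligned}
r_{BA}(x)&=\xi\kappa\,[p-x]_+,&
r_{AB}(x)&=\eta\kappa\,[\min\{x,\gamma\}-p]_+
&&\text{if }\gamma\in(p,1],\\
r_{BA}(x)&=\xi\kappa\,[p-\max\{x,\gamma\}]_+,&
r_{AB}(x)&=\eta\kappa\,[x-p]_+
&&\text{if }\gamma\in[0,p).
\end{aligned}
\end{equation}
Here $\xi,\eta>0$ rescale proportional imitation, and one rate is truncated at
the state $\gamma$. For $\gamma\in\{0,1\}$ there is no truncation. Taking two
preimages works for these protocols too.

\begin{theorem}\label{thm:ppi}
Consider any anti-coordination game \eqref{eq:game}, and let
$\gamma\in[0,1]\setminus\{p\}$. Choose $\xi,\eta$ in \eqref{eq:r} so that both
switch rates $\rho_{ij}=x_jr_{ij}$ have maximum $1$ on $[0,1]$. Then $F$ is a
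continuous self-map of $[0,1]$ for all $\delta\in(0,1]$, and the following hold.
\begin{enumerate}
\item There is $\delta_0\in(0,1)$ such that $F$ is Li--Yorke chaotic with periodic
orbits of all periods for every $\delta\in(\delta_0,1]$.
\item If $p\le\frac12$ and $\gamma=\frac54p$, or if $p>\frac12$ and
$1-\gamma=\frac54(1-p)$, then $p$ is repelling for every $\delta\in(\frac12,1]$.
\end{enumerate}
\end{theorem}

Part (1) with $\gamma=1$ gives \cite[Theorem~2]{BCF}, and the two parts together
give \cite[Theorem~3]{BCF}. The idea of taking $\xi$ and $\eta$ as large as
possible comes from that paper. Our proof, in Appendix~\ref{app}, is shorter
because it obtains $\delta_0$ by continuity. It does not recover the explicit
thresholds for chaos computed there.

\section{Conclusions and future work}

In every symmetric $2\times2$ anti-coordination game, a sufficiently sharp
response to payoffs with suitably unequal caps gives a repelling equilibrium
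and Li--Yorke chaos. Whether agents innovate or imitate affects only the weight
$w$ in \eqref{eq:F}, and this is why one proof serves for both. We have made no
claim about the measure of the set of chaotic initial states. It would be
interesting to know for which caps and sensitivities the maps \eqref{eq:F} have
an absolutely continuous invariant probability measure.

\appendix

\section{Proof of Theorem~\ref{thm:ppi}}\label{app}

Both switch rates lie in $[0,1]$, so $F$ is a continuous self-map of $[0,1]$ for
every $\delta\in(0,1]$.

\smallskip
(1) The rate $\rho_{BA}$ vanishes outside $(0,p)$, and $\rho_{AB}$ vanishes
outside $(p,1)$. They therefore attain the value $1$ at points $z\in(0,p)$ and
$x_2\in(p,1)$, respectively. For $\delta=1$, formula \eqref{eq:map} gives
\[
F(0)=0,\qquad F(z)=1,\qquad F(x_2)=0 .
\]
By the intermediate value theorem there is $x_1\in(0,z)$ with $F(x_1)=x_2$, and
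then $x_0\in(0,x_1)$ with $F(x_0)=x_1$. Since $F^3(x_0)=0$, we have
\[
F^3(x_0)<x_0<F(x_0)<F^2(x_0).
\]
The map $F$ is jointly continuous in $x$ and $\delta$. Hence these strict
inequalities hold, with the same $x_0$, for all $\delta\le1$ close to $1$. The
Li--Yorke theorem applies.

\smallskip
(2) Exchanging the names of the strategies replaces $x,p,\gamma$ by
$1-x,1-p,1-\gamma$ and swaps $\xi$ with $\eta$. So we may assume that
$p\le\frac12$ and $\gamma-p=p/4$. Then
\[
1=\max\rho_{BA}=\tfrac14\xi\kappa p^2\le\tfrac14\xi\kappa p(1-p),
\qquad
1=\max\rho_{AB}\le\tfrac14\eta\kappa p(1-p).
\]
The one-sided derivatives of $F$ at $p$ are $1-\delta\xi\kappa p(1-p)$ and
$1-\delta\eta\kappa p(1-p)$. Both are at most $1-4\delta$, which is less than
$-1$ for $\delta>\frac12$. Hence $p$ is repelling. \qed

\end{document}
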